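# Limits of Data-Dependent Normalization in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyshabur, Tomioka, Salakhutdinov and Srebro proposed normalizing each unit of a network by a matrix $R_v$ that may depend on the computations below it. We determine how far this freedom goes in preventing rank collapse at Gaussian initialization. At width $n$, no choice of the $R_v$ protects more than $(2+o(1))\sqrt n$ singular values of the Jacobian of a deep linear network, or $(\sqrt2+o(1))\sqrt n$ for a ReLU network. Both constants are sharp. When widths alternate between $n$ and $\rho n$ with $\rho$ large, the two optima become $\sqrt{2n\log\rho}$ and $\sqrt{n\log\rho}$, attained by rank-one perturbations of the identity.

## 1 Introduction

A deep random network does not treat the directions of its input equally. Each layer stretches some more than others, the differences compound, and eventually the Jacobian is numerically of rank one. Normalization counteracts this *rank collapse*, which is one explanation for the success of **Batch-Normalization** (Ioffe & Szegedy, 2015). Could a different normalization do better?

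The framework of Neyshabur et al. (2015) makes the question precise. Their **DDP-Normalization** divides the incoming weights $\tilde w$ of a unit $v$ by $\sqrt{\tilde w^\top R_v\tilde w}$, where $R_v$ is positive semidefinite and may depend on everything that feeds into $v$. They single out a family with a parameter $\alpha$, running from path normalization to Batch-Normalization, and leave the best choice of $R_v$ open.

We settle this choice for the purpose of preventing rank collapse. The key fact is that division by a norm has a fixed budget. By convexity it can only suppress directions, and by homogeneity the total suppression is at most two (Section 3). This yields a lower bound on the condition number for every adaptive choice of the $R_v$, and even for arbitrary seminorms (Section 4).

We then find the exact threshold of the $\alpha$-family. At constant width it approaches our bound as $\alpha\to1$, so the rest of the framework offers no improvement (Section 5). With unequal widths the family can be improved by an unbounded factor, and we construct an asymptotically optimal rule (Section 6).

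### Related Works

Newman (1986) computed the Lyapunov exponents of Gaussian matrix products, and Haas et al. (2026) treat products with random gates. Pennington et al. (2017) showed that Gaussian initialization does not give well-conditioned deep Jacobians. These results do not allow scalings that adapt to earlier layers.

The closest work is Daneshmand et al. (2020). They prove an $\Omega(\sqrt n)$ bound on the layer-averaged rank of batch-normalized linear residual networks, for small residual branches and under technical assumptions. Daneshmand et al. (2021) prove approximate orthogonality of the representations, assuming that the smallest singular value stays bounded below. Both papers give guarantees for one normalization, whereas our bound limits all of them and has the sharp constant. Meterez et al. (2023) avoid collapse in linear networks through orthogonal weights, which lie outside our model.

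Our symmetrization of the gates follows Hanin & Nica (2020). The positive results use a drift argument in the style of Hajek (1982). The idea of testing whether a vanishing direction grows back comes from stochastic persistence (Schreiber et al., 2011).

## 2 Normalized Feedforward Nets

Fix $\rho\ge1$. We consider fully connected layers $\ell=0,1,2,\dots$ of width $n_\ell=n$ for even $\ell$ and $n_\ell=\rho n$ for odd $\ell$. Constant width is the case $\rho=1$. We omit integer rounding throughout.

Every non-input unit $v$ has an independent standard Gaussian vector $\tilde w_v$. A *normalization rule* assigns to $v$ a nonzero seminorm $\gamma_v$. This may be any measurable function of the data, the weights of earlier layers, and randomness independent of the weights, such as the choice of mini-batches. The unit uses the weights
$$w_v=\tilde w_v/\gamma_v(\tilde w_v).$$
This covers every nonzero normalization matrix $R_v$, as well as the $\ell_1$ and $\ell_\infty$ versions of Batch-Normalization.

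The output of $v$ is $\langle w_v,h_{\ell-1}\rangle$ in a linear network and its positive part in a ReLU network. We set $p=1$ in the first case and $p=1/2$ in the second.

Fix an input $h_0=x\ne0$, which the rule may know. Let $J_\ell=\partial h_\ell/\partial x$, with the normalized weights held fixed. In a linear network with whitened data, $J_\ell J_\ell^\top$ is also the covariance of layer $\ell$. Call a unit *open* if it is linear or has positive output at $x$. Then
$$J_\ell^\top J_\ell=J_{\ell-1}^\top MJ_{\ell-1},\qquad M=\sum_{v\text{ open in layer }\ell}\frac{\tilde w_v\tilde w_v^\top}{\gamma_v(\tilde w_v)^2}.\tag{1}$$

### Gates and Rank Collapse

We can generate a ReLU network by drawing a fair bit and an independent Gaussian vector $\bar w_v$ for each unit. We then set $\tilde w_v=\pm\bar w_v$, choosing the sign so that $v$ is open exactly when its bit is one. This gives the correct law whenever $h_{\ell-1}\ne0$, and the signs do not affect $M$. Hence, conditionally on all the bits and on the earlier layers, (1) is a sum over independent Gaussian vectors with fixed seminorms. The same holds if a mean determined by earlier layers is first subtracted from $h_{\ell-1}$, provided the difference is nonzero.

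All our ReLU statements are conditional on an arbitrary sequence of bits with $n_\ell/2\pm n^{2/3}$ open units in each layer. By Hoeffding's inequality, the first $\exp(n^{1/4})$ layers have this property with probability $1-o(1)$.

Let $s_1\ge s_2\ge\cdots$ be the singular values of $J_L$. A rule **keeps $k$ directions** if
$$\sup_L\ \mathbb E\log(s_1/s_k)<\infty.$$
It **loses direction $k$** if
$$\mathbb E\log(s_1/s_k)\ge\frac{cL}{\sqrt n}-C\log n\qquad\text{for all }L.$$

The constants $c,C>0$ may depend on $\rho$, $\alpha$ and a fixed $\varepsilon\in(0,1)$, but not on $n$, $L$ or the rule. All theorems are for sufficiently large $n$.

| Rule | Widths | Threshold for $k$, to leading order |
|---|---|---|
| Supremum over all rules | $n$ | $2\sqrt{pn}$ |
| DDP, $1-p<\alpha<1$ | $n,\ \rho n$ | $2\sqrt{(\alpha+p-1)\bar n}$ |
| Supremum over all rules | $n,\ \rho n$, with $\rho$ large | $\sqrt{2pn\log\rho}$ |

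Table 1: Summary of the results. Here $\bar n=2\rho n/(1+\rho)$ is the harmonic mean of the widths.

## 3 The Budget of a Normalized Unit

Let $w$ be standard Gaussian in $\mathbb R^d$ and let $\gamma$ be a nonzero seminorm. Call $\psi(w)=f(\gamma(w))$ *admissible* if $f\ge0$ is nonincreasing, $t^2f(t)$ is nondecreasing, and $0<\mathbb E\psi^2<\infty$. The main example is $\gamma^{-2}$, truncated if necessary. Define
$$\Sigma=\frac{\mathbb E[\psi\,ww^\top]}{\mathbb E\psi},\qquad \Lambda=\frac{\mathbb E\psi^2}{(\mathbb E\psi)^2}.\tag{2}$$
The matrix $\Sigma$ describes the average effect of normalization. The number $\Lambda\ge1$ is its cost, since unevenly weighted units behave like a layer that is $\Lambda$ times narrower.

**Lemma 1.** *For admissible $\psi$ we have $\Sigma\preceq I$ and $\operatorname{tr}(I-\Sigma)\le2$. Moreover, $-\log\det\Sigma\le\Gamma(\Lambda)$ for each of*
$$\Gamma(\Lambda)=2+2\log\Lambda,\qquad \Gamma(\Lambda)=(1+\eta)\log\Lambda+C_\eta,\tag{3}$$
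*where $\eta>0$ is arbitrary and $C_\eta$ depends only on $\eta$.*

*Proof.* Normalize so that $\mathbb E\psi=1$. For $0<\theta\le1$, let $\Sigma^{(\theta)}$ be the matrix in (2) for $\psi^\theta$.

Anderson's inequality (1955) says that translating a symmetric convex set cannot increase its standard Gaussian measure. The superlevel sets of $\psi^\theta$ are symmetric and convex. So for a unit vector $u$, the function
$$s\mapsto\mathbb E\psi^\theta(w+su)=\mathbb E\big[\psi^\theta(w)e^{s\langle u,w\rangle-s^2/2}\big]$$
is maximal at $s=0$. Its second derivative there gives $\Sigma^{(\theta)}\preceq I$.

The function $s^{2\theta}\mathbb E\psi^\theta(sw)$ is nondecreasing, and its derivative at $s=1$ is $\mathbb E[\psi^\theta(2\theta+|w|^2-d)]$. Hence $\operatorname{tr}(I-\Sigma^{(\theta)})\le2\theta$. Taking $\theta=1$ proves the first two claims.

Among laws with second moment $\Sigma$, the Gaussian has the largest entropy. Together with Jensen's inequality this gives
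$$\tfrac12(\operatorname{tr}\Sigma-d-\log\det\Sigma)\le\mathbb E[\psi\log\psi]\le\log\Lambda,$$
which is the first bound in (3).

For the second, let $\sigma_1\le\sigma_2\le\cdots$ be the eigenvalues of $\Sigma$, with unit eigenvectors $u_i$. Jensen's inequality gives $\mathbb E[\psi^\theta\langle u_i,w\rangle^2]\le\sigma_i^\theta$ and $\mathbb E\psi^\theta\ge\Lambda^{\theta-1}$. Summing the diagonal of $I-\Sigma^{(\theta)}$ over $u_1,\dots,u_r$, we obtain $r(1-\sigma_r^\theta\Lambda^{1-\theta})\le2\theta$. Thus, when $2\theta<r$,
$$\sigma_r\ge(1-2\theta/r)^{1/\theta}\Lambda^{-(1-\theta)/\theta}.$$
Take $\theta$ slightly below $1/2$ for $r=1$ and slightly below $1$ for $r=2$. This gives $-\log(\sigma_1\sigma_2)\le(1+\eta)\log\Lambda+C_\eta$. Finally $\sigma_3\ge1/3$, so the remaining eigenvalues contribute at most $3\operatorname{tr}(I-\Sigma)\le6$. ∎

## 4 A Lower Bound for All Normalization Matrices

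Lemma 1 concerns an average, while collapse depends on logarithms of random determinants. Passing between them is the main difficulty. The seminorms may differ from unit to unit, and $\gamma^{-2}$ need not have a finite mean. The next theorem shows that a rule gains nothing from either freedom. We write $M_j$ for the leading $j\times j$ block of a matrix $M$.

**Theorem 1.** *Let $N,d$ be of order $n$, let $j,k,k-j$ be positive and of order $\sqrt n$, and put $\lambda=k/j$. Let $w_1,\dots,w_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $\gamma_1,\dots,\gamma_N$ be nonzero seminorms. Set*
$$M=\sum_i\frac{w_iw_i^\top}{\gamma_i(w_i)^2},\qquad F=\lambda\log\det M_j-\log\det M_k.$$
*Then $\operatorname{Var}F\le n^C$. For either $\Gamma$ in (3), uniformly over the seminorms,*
$$\mathbb EF\ge(\lambda-1)\inf_{\Lambda\ge1}\Big\{\Lambda\frac{jk}{2N}-\Gamma(\Lambda)\Big\}-o(1).$$

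The proof is in Appendix A. The quantity $F$ measures how much the first $j$ directions gain on the next $k-j$ in one layer. Since $2+2\log\Lambda\le2\Lambda$, the infimum is positive as soon as $jk>4N$. Summing over layers gives our main bound (see Appendix B).

**Theorem 2.** *At constant width $n$, every normalization rule loses direction $k=(2+\varepsilon)\sqrt{pn}$. In addition, almost surely,*
$$\liminf_{L\to\infty}\frac1L\log\frac{s_1}{s_k}\ge\frac c{\sqrt n}.$$

## 5 DDP-Normalization

After normalization every unit has complexity one. With whitened inputs, the interpolating family of Neyshabur et al. therefore takes the form
$$R_v=\alpha J_{\ell-1}J_{\ell-1}^\top+(1-\alpha)I.\tag{4}$$
For a linear network this is exactly their rule. For a ReLU network it is their rule with the covariance computed while the gates are frozen at $x$.

**Theorem 3.** *Let $1-p<\alpha<1$ and $k_*=2\sqrt{(\alpha+p-1)\bar n}$. Rule (4) keeps $(1-\varepsilon)k_*$ directions and loses direction $(1+\varepsilon)k_*$.*

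The proof is in Appendix C. Taking $\rho=1$ and $\alpha$ close to one shows that the constant in Theorem 2 is sharp for both activations. The theorem also gives $\alpha$ a quantitative meaning: in a linear network of constant width, rule (4) keeps a fraction $\sqrt\alpha$ of the largest possible number of directions.

## 6 Unequal Widths: A Rank-One Approach

Since $\bar n<2n$, widening every other layer improves the threshold of (4) by less than a factor $\sqrt2$. A wide layer can afford a large $\Lambda$, however, and (4) makes no use of this.

A better rule suppresses only the strongest direction. Let $u$ be a top left singular vector of $J_{\ell-1}$, put $\omega=(\log\rho)/\rho$, and set
$$R_v=\begin{cases}\omega^2I+n\,uu^\top&\text{in wide layers},\\ I&\text{in narrow layers}.\end{cases}\tag{5}$$

**Theorem 4.** *Let $\rho\ge\rho_0(\varepsilon)$ and $k_*=\sqrt{2pn\log\rho}$.*

*(a) Every normalization rule loses direction $(1+\varepsilon)k_*$.*

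*(b) Rule (5) keeps $(1-\varepsilon)k_*$ directions.*

The two parts are proved in Appendices B and C.

## 7 Conclusion and Future Work

We found the largest number of directions that a normalization matrix can protect from collapse, at constant width and for strongly alternating widths. The DDP family approaches the optimum in the first case and misses it by an unbounded factor in the second.

Our results concern initialization, and the positive ones give no explicit dependence of the condition number on $n$. The ReLU lower bounds hold at each fixed input, but the matching rules are tuned to one input. It remains open how many directions can be kept at many inputs simultaneously.

## A One Layer

We write $\tilde O$ to hide powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/n$. We use three standard facts.

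- For standard Gaussian $g$ and fixed $B$, $|g^\top Bg-\operatorname{tr}B|=\tilde O(\|B\|_F)$ w.o.p.
- Matrix Bernstein (Tropp, 2012): let $X_i$ be independent centered rectangular matrices of polynomial size. If $\|X_i\|\le R$, and both $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $V$, then $\|\sum X_i\|=\tilde O(\sqrt V+R)$ w.o.p.
- *Transfer:* if $X\ge0$ w.o.p. and $\operatorname{Var}X\le n^C$, then $\mathbb EX\ge-o(1)$. This follows by applying Cauchy–Schwarz to $X-\mathbb EX$ on the exceptional event.

### A.1 A coarse estimate

Put $a_i=\gamma_i(w_i)^{-2}$. For a set $A$ of $j$ indices, let $a_A=\prod_{i\in A}a_i$. Let $G_A$ be the matrix whose rows are the first $j$ coordinates of the $w_i$, $i\in A$. Write $e_j(a)=\sum_Aa_A$ and $\pi(A)=a_A/e_j(a)$. By Cauchy–Binet,
$$Z_j:=\frac{\det M_j}{j!\,e_j(a)}=\sum_A\pi(A)\frac{\det(G_A)^2}{j!}.$$

**Lemma 2.** *For $j=O(\sqrt n)$, we have $\operatorname{Var}(\log\det M_j)\le n^C$ and $-C\log^2n\le\mathbb E\log Z_j\le0$.*

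*Proof.* A seminorm with Lipschitz constant $b$ satisfies $b|\langle u,w\rangle|\le\gamma(w)\le b|w|$ for some unit vector $u$. If $\bar a_i$ is the median of $a_i$, it follows that
$$c/|w_i|^2\le a_i/\bar a_i\le2d/\langle u_i,w_i\rangle^2.$$
Thus $\Theta=\max_i|\log(a_i/\bar a_i)|$ satisfies $\mathbb E\Theta^2\le C\log^2n$. Also,
$$|\log\det M_j-\log e_j(\bar a)|\le j\Theta+\max_A|\log\det(G_A)^2|.$$
Each $\det(G_A)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_j$ variables. A union bound over at most $N^j$ sets shows that the last maximum has second moment $O(j^2\log^2n)$. This proves the variance bound.

For $i\in A$, with the other vectors fixed, $\pi(A)$ has the form $c_1/(c_2+c_3\gamma_i(w_i)^2)$ and is admissible. The determinant is linear in $w_i$. By Lemma 1, replacing $w_i$ with an independent copy inside the determinant cannot decrease $\mathbb E[\pi(A)\det(G_A)^2]$. Replacing all rows in turn gives $\mathbb EZ_j\le1$, and hence $\mathbb E\log Z_j\le0$.

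For the lower bound, draw $A$ from $\pi$ given the vectors. Jensen's inequality and Gram–Schmidt give
$$\mathbb E\log Z_j\ge\sum_{r=1}^j\mathbb E\log\xi_r,\qquad \xi_r=|Pw_i|^2/r.$$
Here $i$ is the $(j-r+1)$-th element of $A$, and $P$ is the rank-$r$ projection onto the complement in $\mathbb R^j$ of the earlier rows.

Condition on $A$ and on the vectors other than $w_i$. Then $w_i$ has density $\psi/\mathbb E\psi$ relative to the Gaussian, where $\psi=\pi(A)$. By Lemma 1, the conditional mean of $\xi_r-1$ is at least $-2/r$.

Write $\log\xi=\xi-1-\varphi(\xi)$. Under the Gaussian law, Chernoff's bound gives $\Pr(r\varphi(\xi_r)/2>y)\le2e^{-y}$, so $e^{r\varphi(\xi_r)/4}$ has mean at most 3. Admissibility gives
$$\psi/\mathbb E\psi\le2\max(1,a_i/\bar a_i)\le2e^\Theta.$$
Apply the entropy inequality $\mathbb E_QX\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}e^X$ conditionally, and then average. This yields
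$$\tfrac r4\,\mathbb E\varphi(\xi_r)\le\log6+\mathbb E\Theta\le C\log n.$$
Therefore $\mathbb E\log\xi_r\ge-C(\log n)/r$. Summing over $r$ finishes the proof. ∎

### A.2 A fine estimate

Let $T=n^{-0.55}$. Multiplying all the $a_i$ by a common constant does not change $F$. By continuity, we can choose this constant so that $b_i=\min(a_i,T)$ satisfies $\sum_i\mathbb Eb_i=1$. Set
$$M^\circ=\sum_ib_iw_iw_i^\top,\qquad\Sigma=\mathbb EM^\circ,\qquad\Lambda=N\sum_i\mathbb Eb_i^2\ge1.$$

The conclusions of Lemma 1 hold for this $\Sigma$ and $\Lambda$. Indeed, $\Sigma$ is the mixture, with weights $m_i=\mathbb Eb_i$, of the matrices (2) for the admissible functions $b_i$. The function $-\log\det$ is convex, and the individual costs $\Lambda_i$ satisfy
$$\sum m_i\log\Lambda_i\le\sum m_i\log(Nm_i\Lambda_i)\le\log\Lambda.$$
Since $\Sigma\preceq I$, we conclude that
$$e^{-\Gamma(\Lambda)}\le\det\Sigma\le\det\Sigma_k\le\det\Sigma_j\le1,\qquad\|\Sigma^{-1}\|\le e^2\Lambda^2.\tag{6}$$

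**Lemma 3.** *Suppose $\Lambda\le\log^3n$ and $j=O(\sqrt n)$. Put $Y=\Sigma_j^{-1/2}M_j^\circ\Sigma_j^{-1/2}-I$. Then $\mathbb EY=0$ and $\mathbb E\|Y\|_F^2=\Lambda j^2/N+o(1)$. W.o.p., $\|Y\|=\tilde O(n^{-0.05})$, $\|Y\|_F=\tilde O(1)$, and*
$$\log\det M_j^\circ=\log\det\Sigma_j+\operatorname{tr}Y-\tfrac12\|Y\|_F^2+o(1).\tag{7}$$

*Proof.* Let $g_i$ be the first $j$ coordinates of $w_i$, and let $y_i=\Sigma_j^{-1/2}g_i$. The matrix $\Sigma_j^{-1}-I$ is positive semidefinite with trace $\tilde O(1)$. So w.o.p. $|y_i|^2=j+\tilde O(n^{1/4})$, and $\langle u,y_i\rangle^2=\tilde O(1)$ for each fixed unit vector $u$. By independence,
$$\mathbb E\|Y\|_F^2=\sum_i\mathbb E[b_i^2|y_i|^4]-\sum_i\|\mathbb E\,b_iy_iy_i^\top\|_F^2.$$
The first sum is $\Lambda j^2/N+\tilde O(n^{-1/4})$. The second is $\tilde O(j/N)$, because $\mathbb E\,b_ig_ig_i^\top\preceq m_iI$.

Truncate the summands $b_iy_iy_i^\top$ at $|y_i|^2\le C\sqrt n$, which has negligible effect. They then have norm $O(n^{-0.05})$ and total matrix variance $\tilde O(n^{-1/2})$. Matrix Bernstein bounds $\|Y\|$. Applied to the same summands viewed as vectors, it bounds $\|Y\|_F$. Taylor expansion gives (7), with remainder $O(\|Y\|\|Y\|_F^2)$. ∎

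**Corollary 4.** *Suppose all $a_i=\psi(w_i)$ for one function $\psi=\gamma^{-2}$ with finite mean and $\psi(w)\le C(\mathbb E\psi)d/|w|^2$. With $\Sigma,\Lambda$ as in (2), and for $j=O(\sqrt n)$,*
$$\mathbb E\log\det M_j=j\log(N\mathbb E\psi)+\log\det\Sigma_j-\frac{\Lambda j^2}{2N}+o(1).$$

*Proof.* Here $\Lambda=O(1)$. The truncation at $T$ is active with probability $e^{-cn}$, and it changes the scale factor, $\Sigma$ and $\Lambda$ by exponentially small amounts. Apply transfer to (7) in both directions, using Lemma 2. ∎

### A.3 Proof of Theorem 1

The variance bound follows from Lemma 2. For the mean we distinguish two cases.

**Case 1: $\Lambda>\log^3n$.** We show that $\mathbb EF\to\infty$, which suffices because the claimed bound is $O(1)$.

Choose $t>0$ with $\sum_ita_i/(1+ta_i)=j$. A sum of independent Bernoulli variables with integer mean has its mode at that mean (Darroch, 1964). Hence
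$$e_j(a)t^j\ge\frac{\prod_i(1+ta_i)}{N+1}.$$
Trivially, $e_k(a)(\lambda t)^k\le\prod_i(1+\lambda ta_i)$. By Stirling's formula,
$$\lambda\log(j!e_j)-\log(k!e_k)\ge\sum_i\big[\lambda\log(1+ta_i)-\log(1+\lambda ta_i)\big]-C\log n.$$
Each bracket is at least $c\min(1,ta_i)^2$.

W.o.p. $\sum b_i\le2$. On this event we claim that
$$\sum_i\min(1,ta_i)^2\ge\frac{j^2}{16}\sum_ib_i^2.$$
If $t\ge j/4$, this holds term by term. If $t<j/4$, the indices with $a_i\le T$ contribute at most $j/2$ to the equation defining $t$. The other indices, at most $2/T$ in number, contribute at least $j/2$. By Cauchy–Schwarz the left side is at least $j^2T/8$, and $\sum b_i^2\le2T$ proves the claim.

Taking expectations and applying Lemma 2 gives $\mathbb EF\ge c\Lambda-C\log^2n\to\infty$.

**Case 2: $\Lambda\le\log^3n$.** We show that undoing the truncation decreases $F$ by at most $o(1)$, w.o.p.

The expected number of indices with $a_i>T$ is at most $\Lambda/(NT^2)$. So w.o.p. there are $\tilde O(n^{0.1})$ of them. Replace $b_i$ by $a_i$ for $i=1,\dots,N$ in turn. At step $i$, let $B$ be the inverse of the current $j\times j$ matrix with the $i$-th summand removed. It is independent of $w_i$.

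By Lemma 3, w.o.p. $B^{-1}\succeq\Sigma_j/2$, so $\|B\|=\tilde O(1)$. The difference $B-(M_j^\circ)^{-1}$ has rank $\tilde O(n^{0.1})$ and norm $\tilde O(1)$. Also,
$$\operatorname{tr}(M_j^\circ)^{-1}=\operatorname{tr}\big[\Sigma_j^{-1}(I+Y)^{-1}\big]=j+\tilde O(n^{1/4}).$$
Therefore $Q_j:=g_i^\top Bg_i=j(1+\tilde O(n^{-1/4}))$ w.o.p. The same holds with $k$ in place of $j$.

By the matrix determinant lemma, step $i$ changes $F$ by
$$\lambda\phi(Q_j)-\phi(Q_k),\qquad\phi(y)=\log\frac{1+a_iy}{1+b_iy}.$$
The function $\phi$ is concave and vanishes at zero, so $\lambda\phi(j)\ge\phi(k)$. Since $0\le y\phi'(y)\le1$, the step loses at most $\tilde O(n^{-1/4})$. It changes nothing if $a_i\le T$, so the total loss is $\tilde O(n^{-0.15})$.

Now apply (7) for $j$ and $k$, followed by transfer:
$$\mathbb EF\ge\lambda\log\det\Sigma_j-\log\det\Sigma_k+(\lambda-1)\frac{\Lambda jk}{2N}-o(1).\tag{8}$$
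By (6), the first two terms sum to at least $-(\lambda-1)\Gamma(\Lambda)$. ∎

## B Proofs of the Lower Bounds

Let $O$ be a Haar orthogonal matrix independent of the network, and put
$$\Xi_\ell=\lambda\log\det(O^\top J_\ell^\top J_\ell O)_j-\log\det(O^\top J_\ell^\top J_\ell O)_k.$$
Write (1) in an orthonormal basis obtained by applying Gram–Schmidt to the first $k$ columns of $J_{\ell-1}O$ and completing. Given $O$ and the earlier layers, $\Xi_\ell-\Xi_{\ell-1}$ is then exactly the variable $F$ of Theorem 1, with $N=(1+o(1))pn_\ell$. Thus $\Xi_L$ is the sum of the conditional means and a martingale whose increments have variance at most $n^C$.

Let $V$ contain the top $k$ right singular vectors of $J_L$, and let $O'$ be the first $k$ columns of $O$. The first determinant in $\Xi_L$ is at most $\prod_{i\le j}s_i^2$. The second is at least $\det(V^\top O')^2\prod_{i\le k}s_i^2$. Hence
$$2(k-j)\log(s_1/s_k)\ge\Xi_L+\log\det(V^\top O')^2.$$
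The last term has a law that does not depend on $L$. Its mean is
$$\sum_{i=0}^{k-1}\big(\mathbb E\log\chi^2_{k-i}-\mathbb E\log\chi^2_{n-i}\big)\ge-k(2+\log n).$$
Consequently,
$$\mathbb E\,\Xi_L\ge cL-C\log n\ \text{ for all }L\quad\Longrightarrow\quad\text{direction }k\text{ is lost}.\tag{9}$$

*Proof of Theorem 2.* Take $j=2\sqrt{pn}$, so that $jk/(2N)=2+\varepsilon+o(1)$. Since $2+2\log\Lambda\le2\Lambda$, every conditional mean is at least $(\lambda-1)\varepsilon-o(1)$, and (9) applies. The martingale is $o(L)$ almost surely. So is $\log\det(V^\top O')^2$, by Borel–Cantelli. This gives the almost sure statement. ∎

*Proof of Theorem 4(a).* Take $j=k_*$ and $k=(1+\varepsilon)k_*$. Put $y=(1+\varepsilon)\log\rho$, which we may assume exceeds 2.

In a narrow layer $jk/(2N)=y+o(1)$. With the first $\Gamma$, the infimum in Theorem 1 is at least $y-2-o(1)$.

In a wide layer $jk/(2N)\ge2/\rho$. Use the second $\Gamma$ with $\eta=\varepsilon/2$. Since $2\Lambda/\rho\ge(1+\eta)\log(\Lambda/\rho)$, the infimum is at least $-(1+\eta)\log\rho-C_\eta$.

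The two bounds sum to $\frac\varepsilon2\log\rho-2-C_\eta-o(1)$, which is positive for large $\rho$. Apply (9). ∎

## C Analysis of the Two Rules

### C.1 Dynamics of the spectrum

Rules (4) and (5) are diagonal in an eigenbasis of $J_{\ell-1}J_{\ell-1}^\top$. Work in this basis. Put $d=n_{\ell-1}$ and $\nu_i=s_i(J_{\ell-1})^2/d$, padded with zeros, and let $\psi=d/\gamma_v^2$. The next spectrum $\nu'$ is that of
$$\operatorname{diag}(\nu)^{1/2}M\operatorname{diag}(\nu)^{1/2},\qquad\text{where now }\ M=\frac1{n_\ell}\sum_{i\le N}\psi(w_i)w_iw_i^\top.$$
We write $\Delta$ for the change over one layer. One-step expectations are conditional on the earlier layers.

Under (4), $1/\psi=\alpha\sum_i\nu_iw[i]^2+(1-\alpha)|w|^2/d$. Taking the trace shows that $\sum_i\nu_i\le1/\alpha$ at every layer. Under (5), $1/\psi$ equals $w[1]^2+\omega^2|w|^2/d$ or $|w|^2/d$. In all cases Corollary 4 applies. With $\mu=N\mathbb E\psi/n_\ell$, it gives
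$$D_j:=\mathbb E\log\det M_j=j\log\mu+\log\det\Sigma_j-\frac{\Lambda j^2}{2N}+o(1).\tag{10}$$

Put $S_r=\sum_{i\le r}\log\nu_i$. Eigenvalue interlacing gives
$$\Delta S_r\ge\log\det M_r,\qquad\lambda_{\min}(M_k)\le\nu_i'/\nu_i\le\|M\|\quad(i\le k).\tag{11}$$
For fixed $n$, $\psi$ lies between constant multiples of $|w|^{-2}$, uniformly in $\nu$. So $|\log\|M\||$ and $|\log\lambda_{\min}(M_k)|$ have uniformly bounded exponential moments of some positive order. The same is then true of each $|\Delta\log\nu_i|$ with $i\le k$.

**Lemma 5.** *Fix $\tau\in(0,1)$ and $\tau'\in\{0,\tau\}$, and let $1\le r<k\asymp\sqrt n$. There is $\zeta=\zeta(n)>0$ such that, whenever $\nu_{r+1}\le\zeta\nu_r$,*
$$\mathbb E\Delta\Big[(1-\tau')\frac{S_r}r-\log\nu_{r+1}\Big]\le-\tau'\log\mu+(1-\tau')\frac{\log\det\Sigma_r+o(1)}r+(1+2\tau)\frac{\Lambda k}{2N}+o(n^{-1/2}).$$

*Proof.* Bound $\nu'_1\cdots\nu'_r$ by $e_r(\nu')$, which is a sum of principal minors. This gives
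$$\Delta S_r\le\log\big(\det M_r+\zeta2^d\|M\|^r\big).$$
By the moment bounds above, $\mathbb E\Delta S_r\le D_r+1/n$ for small $\zeta$. By (11), $\mathbb E\Delta\log\nu_{r+1}\ge D_{r+1}-D_r-1/n$.

Consider the matrix with rows $\sqrt{\psi(w_i)/n_\ell}\,w_i$. The difference $D_j-D_{j-1}$ is the expected log squared distance from its $j$-th column to the span of the earlier columns. If the columns after the $r$-th are exchangeable, this is nonincreasing for $j>r$.

Exchangeability holds under (5). Under (4) it holds after setting $\nu_i=0$ for $i>r$, which changes $\psi$ by a factor $1+O(d\zeta)$. So, with $r'=r+\tau k$ and $\zeta$ small,
$$D_{r+1}-D_r\ge\frac{D_{r'}-D_r}{r'-r}-\frac1n.$$
The same symmetry and Lemma 1 show that the diagonal matrix $\Sigma$ has $\Sigma_{ii}=1-O(1/n)$ for $i>r$. By (10), the right side is $\log\mu-\Lambda(2r+\tau k)/(2N)+o(n^{-1/2})$. Subtract this from $(1-\tau')D_r/r$. ∎

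Call a sequence $U_\ell$ *tame* if $\sup_\ell\mathbb Ee^{\theta U_\ell}<\infty$ for some $\theta>0$, with $n$ fixed. Sums and positive multiples of tame sequences are tame.

**Lemma 6.** *Let $U_\ell$ and events $\mathcal A_\ell$ be determined by the first $\ell$ layers, with $U_0$ constant. Suppose that:*

- *$|\Delta U|$ has a uniformly bounded conditional exponential moment;*
- *on $\mathcal A_\ell$, $\mathbb E\Delta U\le m_{\ell\bmod2}$, where $m_0+m_1<0$;*
- *$U_\ell\mathbf 1_{\mathcal A_\ell^c}$ is tame.*

*Then $U_\ell$ is tame.*

*Proof.* Add $(m_1-m_0)/2$ to $U_\ell$ at odd $\ell$. Both drift bounds become $(m_0+m_1)/2<0$. For small $\theta$, Taylor expansion gives $\mathbb Ee^{\theta\Delta U}\le b<1$ on $\mathcal A_\ell$. Hence $\mathbb Ee^{\theta U_{\ell+1}}\le b\,\mathbb Ee^{\theta U_\ell}+O(1)$. ∎

### C.2 Proof of Theorem 4(b)

Let $k=(1-\varepsilon)k_*$ and $U^{(r)}=S_r/r-\log\nu_{r+1}$.

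In a narrow layer $\Lambda=1+o(1)$ and $\det\Sigma_r\le1$. In a wide layer, as $n\to\infty$, the first two moments of $\psi$ converge to those of $1/(g^2+\omega^2)$ with $g\sim N(0,1)$. These are of order $\omega^{-1}$ and $\omega^{-3}$. So, for an absolute constant $C_0$,
$$\Lambda\le C_0/\omega,\qquad\det\Sigma_r\le\Sigma_{11}\le1/\mathbb E\psi\le C_0\omega.$$

Apply Lemma 5 with $\tau=\varepsilon/2$ and $\tau'=0$. For large $\rho$, the drift bounds of the two layers sum to at most
$$\frac1k\Big[\log(C_0\omega)+(1+\varepsilon)\Big(1+\frac{C_0}{\log\rho}\Big)(1-\varepsilon)^2\log\rho+o(1)\Big].$$
This is negative for large $\rho$, since $\log\omega=-\log\rho+\log\log\rho$ and $(1+\varepsilon)(1-\varepsilon)^2<1$.

We now show by induction that $\log(\nu_1/\nu_r)$ is tame for every $r\le k$. This is trivial for $r=1$. Outside the event $\nu_{r+1}\le\zeta\nu_r$, we have $U^{(r)}\le\log(\nu_1/\nu_r)+\log(1/\zeta)$, which is tame by the induction hypothesis. By Lemma 6, $U^{(r)}$ is tame. Finally, $\log(\nu_1/\nu_{r+1})\le rU^{(r)}$. ∎

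### C.3 Proof of Theorem 3

Rule (4) depends on the scale of the spectrum as well as its shape, so we must control both. Define
$$\beta=\frac{\alpha+p-1}p,\quad q=\sum_i\nu_i,\quad\sigma=\frac1q\sum_i\nu_i^2,\quad t=\log\frac{\alpha q+1-\alpha}p,\quad\delta=\sigma+t^2.$$
Here $0<\beta<1$ and $\sigma\le q\le1/\alpha$, and $t$ is bounded. The quantity $\delta$ measures the distance from equilibrium.

**Step 1: the budget near equilibrium.** All fixed positive and negative moments of $\psi$ are bounded. The Gaussian quadratic form $1/\psi$ has mean $pe^t$ and variance $O(\sigma+1/n)$. It therefore equals $p+O(\sqrt\delta+n^{-1/2})$ in every fixed $L^m$ norm. Gaussian integration by parts gives
$$1-\Sigma_{ii}=2\Big(\alpha\nu_i+\frac{1-\alpha}d\Big)\frac{\mathbb E[w[i]^2\psi^2]}{\mathbb E\psi}\ge c\nu_i.\tag{12}$$
Since $\Sigma_{ii}\ge c$ and $\nu_1\le\sqrt{q\sigma}$, we obtain
$$\Lambda=1+O(\sqrt\delta)+o(1),\qquad-\log\Sigma_{ii}=\Big(\frac{2\alpha\nu_i}p+O(1/n)\Big)\big(1+O(\sqrt\delta)+o(1)\big).\tag{13}$$
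Note also that $2\alpha q/p=2\beta+O(|t|)$.

**Step 2: return to equilibrium.** Put $z=\log(\alpha q/(\beta p))$ and $K=K(z)=e^z-1-z\ge0$. Then $z$ is bounded above and $t=\log(1-\beta+\beta e^z)$.

Let $X=\sum_i\nu_iw[i]^2/q$, which has mean one and variance $2\sigma/q\le2$. The ratio $q'/q$ is $1/n_\ell$ times a sum of $N$ independent copies of $\psi X$. The function $y\mapsto y/(\alpha qy+1-\alpha)$ has second derivative $O(q)$ on $y\ge0$. Hence
$$\mathbb E(q'/q)=e^{-t}\big(1+O(\sigma+n^{-1/3})\big).$$
This mean equals $\mu\sum_i\nu_i\Sigma_{ii}/q$, so it also lies between positive constants.

The ratio $q'/q$ has variance $O(1/n)$ and falls below half its mean with probability $e^{-cn}$. Its logarithm has polynomially bounded moments, since $X\ge w[1]^2/n$. Thus
$$z'=z-t+\xi,\qquad\mathbb E\xi^2\le C(\sigma^2+n^{-2/3}).$$

The point $z-t$ lies between $0$ and $z$. The ratio $(K(z)-K(z-t))/t^2$ is positive for $z\ne0$ and has positive limits at $0$ and $-\infty$, so it is at least $c$. Also, $|K'(z-t)|\le C|t|$ and $K''\le C$ on the relevant range. Taylor's formula now gives
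$$\mathbb E\Delta K\le-ct^2+C(\sigma^2+n^{-2/3}).\tag{14}$$
This drift is at most a negative constant when $q$ is below a small constant, and $K$ is bounded otherwise. By Lemma 6, $K$ is tame.

By Jensen's inequality and (12), $\mathbb E\Delta\log q\le\log\mu-c\sigma$. Combining this with (14), for a small constant $\kappa>0$ the function $H=\log q+\kappa K$ satisfies
$$\mathbb E\Delta H\le\log\mu-c\delta+Cn^{-2/3}.\tag{15}$$

**Step 3: keeping $k=(1-\varepsilon)k_*$ directions.** For a small constant $\tau$, put
$$U^{(r)}=(1-\tau)\frac{S_r}r-\log\nu_{r+1}+\tau H.$$
Suppose $\nu_{r+1}\le\zeta\nu_r$. Add $\tau$ times (15) to Lemma 5 with $\tau'=\tau$. The terms $\log\mu$ cancel.

If $\delta\ge\tau^2$, the drift is at most $-c\tau^3+o(1)$. If $\delta<\tau^2$, then (13) gives $\Lambda\le1+C\tau$ and $-\log\det\Sigma_r\ge2\beta-C\tau$, for small $\zeta$. In both cases, for large $n$,
$$\mathbb E\Delta U^{(r)}\le-(1-C\tau)\frac{2\beta}k+(1+C\tau)\frac k{2pn_\ell},$$
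with $C$ independent of $\tau$. Over two consecutive layers these bounds sum to
$$-(1-C\tau)\frac{4\beta}k+(1+C\tau)\frac k{p\bar n}.$$
This is negative for small $\tau$, because $k_*^2=4\beta p\bar n$.

Outside the event $\nu_{r+1}\le\zeta\nu_r$, we have $U^{(r)}\le C_n(1+K+\log(\nu_1/\nu_r))$ for a constant $C_n$ depending on $n$. Since $H\ge S_r/r$, we also have $\log(\nu_1/\nu_{r+1})\le rU^{(r)}$. The induction of Section C.2 therefore shows that $\log(\nu_1/\nu_k)$ is tame.

**Step 4: losing direction $k=(1+\varepsilon)k_*$.** The quantity $H-S_k/k$ is nonnegative and initially $O(\log n)$. By (10), (11) and (15), its drift is at most $-c\delta+C/\sqrt n$. Summing over layers gives
$$\sum_{\ell<L}\mathbb E\delta_\ell\le C(L/\sqrt n+\log n).\tag{16}$$

Take $j=k_*$ in Appendix B. By (13) and interlacing, $-\log\det\Sigma_j\le2\beta+C\sqrt\delta+o(1)$ in every orthonormal basis. Corollary 4 gives (8) in that basis, so
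$$\mathbb E\Delta\Xi\ge(\lambda-1)\Big[\frac{jk}{2pn_\ell}-2\beta-C\sqrt\delta\Big]-o(1).$$
Over two layers, the first two terms in the bracket sum to $4\beta\varepsilon$. For any fixed $\tau>0$, the inequality $\sqrt\delta\le\tau+\delta/\tau$ and (16) give
$$\sum_{\ell<L}\mathbb E\sqrt{\delta_\ell}\le(\tau+o(1))L+C\tau^{-1}\log n.$$
For small $\tau$ we conclude that $\mathbb E\,\Xi_L\ge cL-C\log n$, and (9) finishes the proof. ∎
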